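# Dominated concentration without decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maurer's dominated concentration theorem bounds the tails of a function of independent variables whose sensitivity is controlled by a second, weakly self-bounded function. We give a short, self-contained proof, in which both tail bounds follow from the sign of one derivative. The proof uses no decoupling inequality, no preliminary exponential moment bound for the second function and no optimization lemma. It also removes one hypothesis and improves the upper tail.

*Key words:* Concentration inequalities, entropy method, self-bounded functions

## 1. Introduction

Let $\mu=\otimes_1^n\mu_k$ be a product probability measure on $\mathbf\Omega=\prod_1^n\Omega_k$, with expectation $\mathbb E$. Write $\mathbf x_{y,k}$ for the point $\mathbf x$ with its $k$-th coordinate changed to $y$. To a measurable $F:\mathbf\Omega\to\mathbb R$ we associate the functions

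$$F_k(\mathbf x)=\inf_{y\in\Omega_k}F(\mathbf x_{y,k}),\qquad DF=\sum_{k=1}^n(F-F_k)^2 .$$

We treat these infima as measurable. If they are not, essential infima can be used in the proofs, and the pointwise inequalities then hold almost everywhere.

A function $G$ with $DG\le aG$ is called *weakly self-bounded* (Boucheron et al., 2009). Maurer (2006) showed that it exceeds its mean by $t>0$ with probability at most $\exp(-t^2/(2a\mathbb EG+at))$. He later proved that concentration passes from $G$ to the functions it dominates.

**Theorem 1** (Maurer, 2010, Theorem 2). *Let $a\ge1$, $0\le F\le G$, $DF\le aG$ and $DG\le aG$. For every $t>0$,*

$$\Pr\{F-\mathbb EF>t\}\le\exp\left(\frac{-t^2}{4a\mathbb EG+3at/2}\right).$$

*If also $F-F_k\le1$ for all $k$, then*

$$\Pr\{\mathbb EF-F>t\}\le\exp\left(\frac{-t^2}{4a\mathbb EG+at}\right).$$

We prove the following statement, which contains Theorem 1. It does not require $0\le F\le G$, and it gives $F$ the same upper tail bound as the one quoted for $G$.

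**Theorem 2.** *Let $a>0$ and let $F,G:\mathbf\Omega\to\mathbb R$ be measurable, with $DF\le aG$ and $DG\le aG$. For every $t>0$,*

$$\Pr\{F-\mathbb EF>t\}\le\exp\left(\frac{-t^2}{2a\mathbb EG+at}\right).$$

*If also $F-F_k\le a$ for all $k$, then*

$$\Pr\{\mathbb EF-F>t\}\le\exp\left(\frac{-t^2}{4a\mathbb EG+at}\right).$$

The usual starting point is Herbst's argument (see Ledoux, 2001), in which one bounds the derivative of $s^{-1}\ln\mathbb Ee^{sF}$ and integrates. Here the bound on the derivative involves $\mathbb E[Ge^{sF}]/\mathbb Ee^{sF}$, and the difficulty is to control this mixed term.

Maurer (2010) does so by the decoupling method of Boucheron et al. (2003). He first bounds $\mathbb Ee^{sG}$ and then separates $G$ from $F$ with the variational inequality for relative entropy. Each tail is finished with its own integration by parts and its own optimization lemma.

The most economical form of decoupling we know is in Maurer (2017, Lemmas 12 and 13 and Proposition 16). It is written for a different variance proxy, but it can be adapted to give Theorem 2, constants included. After the basic entropy inequality it still takes four steps: a Herbst argument for $G$, decoupling, solving for the entropy associated with $F$, and a second Herbst argument.

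We replace these steps by one, in which the mixed term cancels and need not be estimated. We differentiate

$$H(s)=\frac1s\ln\mathbb E\,e^{s(\pm F+r(s)G)},$$

where the weight $r(s)$ decreases to zero. The decrease of $r$ contributes a negative multiple of the same mixed term that the entropy inequality produces. For an explicit choice of $r$ the two contributions cancel, so $H$ is nonincreasing. Comparing its endpoint values bounds the moment generating function of $\pm F$.

Letting a function move with the exponent is an old idea. Gross (1975) used it to derive hypercontractivity from a logarithmic Sobolev inequality, and Bobkov et al. (2001) applied it to solutions of Hamilton–Jacobi equations. Our family $\pm F+r(s)G$ plays the role of an explicit subsolution. Klein and Rio (2005) also use a parameter-dependent correction in the exponent, for lower tails of empirical processes. We have not found the present use of the idea in the literature.

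As an illustration we return to the example of Maurer (2010). Take independent random vectors $X_1,\dots,X_n$ in the unit ball of a separable real Hilbert space. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the Gram matrix $(\langle X_i,X_j\rangle)_{ij}$, and put $\Lambda_d=\lambda_1+\dots+\lambda_d$.

**Corollary 3.** *For $1\le d\le n$ and $t>0$,*

$$\Pr\{\lambda_d-\mathbb E\lambda_d>t\}\le\exp\left(\frac{-t^2}{2\mathbb E\Lambda_d+t}\right),\qquad
\Pr\{\mathbb E\lambda_d-\lambda_d>t\}\le\exp\left(\frac{-t^2}{4\mathbb E\Lambda_d+t}\right).$$

Maurer (2010) states eigenvalue bounds in terms of $\lambda_1$, using the estimate $D\lambda_d\le4\lambda_1$ of his Proposition 11. That estimate fails for $n=d\ge5$ orthonormal vectors, where $D\lambda_d=d$ and $\lambda_1=1$, so we make no claim about those bounds. Theorem 1 is not affected.

## 2. Proofs

We begin with the entropy inequality, which we prove in full. The monotonicity of $H$ and Theorem 2 come next, and the eigenvalues last.

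For bounded measurable $f$ and $g$ write $\mathbb E_f[g]=\mathbb E[ge^f]/\mathbb Ee^f$. Define

$$\phi(u)=e^{-u}-1+u=u^2\int_0^1(1-v)e^{-uv}\,dv .$$

The integral decreases in $u$. It equals $1/2$ at $u=0$ and $e-2<3/4$ at $u=-1$. Hence

$$\phi(u)\le\tfrac12u^2\quad\text{for }u\ge0,\qquad\phi(u)\le\tfrac34u^2\quad\text{for }u\ge-1.\tag{1}$$

The next lemma is the modified logarithmic Sobolev inequality of Massart (2000). The proof merges its two standard ingredients, a telescoping product and the bound $\ln y\le y-1$ (compare Maurer, 2012, Lemma 4 and Theorem 6).

**Lemma 4.** *Let $f,h_1,\dots,h_n$ be bounded and measurable, with $h_k$ not depending on the $k$-th coordinate. Then*

$$\mathbb E_f[f]-\ln\mathbb Ee^f\le\mathbb E_f\Big[\sum_k\phi(f-h_k)\Big].$$

**Proof.** Let $Z_k=\mathbb E[e^f\mid x_1,\dots,x_k]$ and $q_k=Z_k/Z_{k-1}$, so that $\sum_k\ln q_k=f-\ln\mathbb Ee^f$. Since $\mu$ is a product measure, $\int q_k\,d\mu_k=1$, and therefore $\mathbb E[q_ke^{h_k}]=\mathbb Ee^{h_k}$. Taking $y=q_ke^{h_k-f}$ in $\ln y\le y-1$ gives

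$$\ln q_k\le f-h_k-1+q_ke^{h_k-f}.$$

Multiply by $e^f$ and integrate:

$$\mathbb E[e^f\ln q_k]\le\mathbb E\big[e^f(f-h_k-1)+e^{h_k}\big]=\mathbb E[e^f\phi(f-h_k)].$$

Now sum over $k$ and divide by $\mathbb Ee^f$. □

**Proposition 5.** *Let $F,G$ be bounded and measurable, with $DF\le G$ and $DG\le G$. Suppose that either*

*(i) $\sigma=1$ and $c=1/2$, or*

*(ii) $\sigma=-1$, $c=3/4$ and $F-F_k\le1$ for all $k$.*

*Then for $0<\beta\le1$,*

$$\ln\mathbb Ee^{\sigma\beta(F-\mathbb EF)}\le\frac{c\beta^2}{1-c\beta}\,\mathbb EG .$$

**Proof.** On $[0,\beta]$ let

$$r=r(s)=\frac1{1-c(\beta-s)}-1,$$

so that $r\ge0$, $r(\beta)=0$ and $r'=-c(1+r)^2$. For $0<s\le\beta$ put

$$f=s(\sigma F+rG),\qquad h_k=s(\sigma F_k+rG_k),\qquad H(s)=\frac1s\ln\mathbb Ee^f .$$

We have $f-h_k\ge0$ in case (i) and $f-h_k\ge-s\ge-1$ in case (ii). In both cases (1) and the triangle inequality in $\mathbb R^n$ give

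$$\sum_k\phi(f-h_k)\le cs^2\big(\sqrt{DF}+r\sqrt{DG}\big)^2\le cs^2(1+r)^2G .$$

Since $\partial_sf=f/s+sr'G$, Lemma 4 yields

$$H'(s)=\frac{\mathbb E_f[f]-\ln\mathbb Ee^f}{s^2}+r'\,\mathbb E_f[G]\le\big(c(1+r)^2+r'\big)\,\mathbb E_f[G]=0 .$$

As $s\to0$, boundedness gives $\ln\mathbb Ee^f=\mathbb Ef+O(s^2)$. Therefore

$$\frac1\beta\ln\mathbb Ee^{\sigma\beta F}=H(\beta)\le H(0+)=\sigma\mathbb EF+\frac{c\beta}{1-c\beta}\,\mathbb EG .\qquad\square$$

**Proof of Theorem 2.** Dividing $F$, $G$ and $t$ by $a$, we may assume $a=1$.

The hypotheses force $F$ and $G$ to be bounded. Indeed $G\ge DG\ge0$, and

$$G(\mathbf x)-G(\mathbf x_{y,k})\le\sqrt{G(\mathbf x)}\le\tfrac12\big(G(\mathbf x)+1\big).$$

So changing one coordinate changes $G+1$ by a factor of at most $2$, and it changes $F$ by at most $\sqrt{\sup G}$. Any two points are at most $n$ such changes apart.

Let $m=\mathbb EG$ and $\beta=t/(m+t)\in(0,1]$. By Markov's inequality and Proposition 5,

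$$\Pr\{\sigma(F-\mathbb EF)>t\}\le\exp\left(-\beta t+\frac{c\beta^2m}{1-c\beta}\right)=\exp\left(\frac{-t^2}{m/(1-c)+t}\right).$$

The factor $1/(1-c)$ is $2$ in case (i) and $4$ in case (ii). □

This completes the proof of Theorems 1 and 2. It remains to treat the example.

**Proof of Corollary 3.** We may enlarge the Hilbert space so that its dimension is at least $n$. Fix $x_1,\dots,x_n$ in the unit ball and define $Bu=\sum_iu_ix_i$ for $u\in\mathbb R^n$. The Gram matrix $B^*B$ and the operator $T=BB^*$ have the same nonzero eigenvalues, with multiplicities. Choose orthonormal eigenvectors $v_1,\dots,v_d$ of $T$ for $\lambda_1,\dots,\lambda_d$, and set $p_k=\sum_{j\le d}\langle x_k,v_j\rangle^2$. Then $0\le p_k\le1$ and $\sum_kp_k=\Lambda_d$.

Replacing $x_k$ by any other vector gives an operator $T'$ with $\langle T'v,v\rangle\ge\langle Tv,v\rangle-\langle x_k,v\rangle^2$ for all $v$. Hence, for every unit vector $v$ in the span of $v_1,\dots,v_d$,

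$$\langle T'v,v\rangle\ge\lambda_d-p_k,\qquad\text{and also}\qquad\sum_{j\le d}\langle T'v_j,v_j\rangle\ge\Lambda_d-p_k .$$

By the Courant–Fischer principle, the $d$-th eigenvalue of $T'$ is at least the minimum of $\langle T'v,v\rangle$ over the unit vectors of any $d$-dimensional subspace. By Ky Fan's principle, the sum of its $d$ largest eigenvalues is at least $\sum_{j\le d}\langle T'v_j,v_j\rangle$ (see Horn and Johnson, 1985). So the replacement lowers each of $\lambda_d$ and $\Lambda_d$ by at most $p_k\le1$. Both $D\lambda_d$ and $D\Lambda_d$ are therefore at most $\sum_kp_k^2\le\Lambda_d$, and Theorem 2 applies with $F=\lambda_d$, $G=\Lambda_d$ and $a=1$. □
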